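# A Short Proof of the Finite-Sample Bound for Variational Transfer of Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Tirinzoni, Rodriguez Sanchez and Restelli (2018), which bounds the Bellman error of a variational posterior over value functions. We give a short proof that treats Gaussian and mixture priors together. It compares the posterior with one fixed Gaussian and controls the sampling error by one elementary lemma, which we prove in full. The argument also closes a gap in the original proof. We obtain every term and rate of the theorem, with explicit constants. These differ from the values listed in the original appendix, which we show to be incorrect.

## 1 Introduction

Reinforcement learning (RL) is expensive in samples, and transfer methods try to lower this cost by reusing the solutions of earlier tasks. In the method of Tirinzoni, Rodriguez Sanchez and Restelli [14], the value functions of the *source tasks* define a prior over weights. A variational posterior is then fitted to transitions from the *target task*. The main guarantee [14, Theorem 2] bounds the expected Bellman error of this posterior, for Gaussians and for mixtures of Gaussians.

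The published proof has several stages. Two PAC-Bayesian lemmas give an oracle inequality. A bias-variance decomposition, a log-normal moment calculation and Popoviciu's inequality control the Bellman error of a Gaussian. The mixture case then requires a separate argument, based on a variational bound for the Kullback-Leibler (KL) divergence [7]. The first lemma also has a gap: Hoeffding's inequality is established for one fixed weight vector [14, Eq. (13)] and then used for all weight vectors on the same event.

We show that these stages can be avoided. The temporal-difference (TD) error is Lipschitz in the weights, and this fact controls both the sampling error and the Bellman error of a narrow Gaussian. For the mixture, it suffices to keep the prior component nearest to the optimal weights. The only concentration result we import is McDiarmid's inequality. The complete proof is in Appendix A. Appendix B concerns the formulation of the theorem and is not needed for the proof.

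## 2 Preliminaries

We follow the notation of [14]. The target task is a Markov decision process with states $\mathcal S$, a finite action set $\mathcal A$, transition kernel $\mathcal P$, a reward function bounded in absolute value by $R_{max}$, and discount factor $\gamma\in[0,1)$. The dataset $D=\langle s_i,a_i,r_i,s_i'\rangle_{i=1}^N$ consists of i.i.d. transitions with $(s_i,a_i)\sim\nu$. The features $\phi(s,a)\in\mathbb R^d$ have Euclidean norm at most $\phi_{max}$. We abbreviate
$$V=\frac{R_{max}}{1-\gamma},\qquad L=(1+\gamma)\phi_{max}.$$

The analysis in [14] assumes linear value functions $Q_w=w^T\phi$ with bounded weights and bounded values. The admissible weights thus form the compact convex set
$$\mathcal W=\{w\in\mathbb R^d:\ \|w\|\le w_{max},\ \|w^T\phi\|_\infty\le V\}.$$
A Gaussian sample can fall outside $\mathcal W$, and [14] applies the bounds to such samples without saying how they are enforced. We enforce them by setting $Q_w=Q_{\Pi w}$, where $\Pi$ is the Euclidean projection onto $\mathcal W$. This leaves the admissible functions, the distributions and the KL divergences unchanged. Appendix B shows that some enforcement is necessary, and that one may instead bound the variational parameters and use no projection.

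For $\kappa>0$, the mellowmax [2] of $y\in\mathbb R^{\mathcal A}$ is $\operatorname{mm}_a y_a=\frac1\kappa\log\big(\frac1{|\mathcal A|}\sum_a e^{\kappa y_a}\big)$. The mellow TD error of a transition is
$$\widetilde b(w)=r+\gamma\operatorname{mm}_{a'}Q_w(s',a')-Q_w(s,a),$$
so $|\widetilde b(w)|\le R_{max}+\gamma V+V=2V$. The mellow Bellman error is $\widetilde B_w(s,a)=\mathbb E[\widetilde b(w)\mid s,a]$. Set
$$\|\widetilde B_w\|_\nu^2=\mathbb E_\nu\big[\widetilde B_w^2\big],\qquad \|\widetilde B_w\|_D^2=\frac1N\sum_{i=1}^N\widetilde b_i(w)^2,\qquad v(w)=\mathbb E_\nu\big[\operatorname{Var}_{\mathcal P}[\widetilde b(w)]\big].$$
Since $\mathbb E[\widetilde b(w)^2]=\|\widetilde B_w\|_\nu^2+v(w)$, the *sampling error*
$$G(w)=\|\widetilde B_w\|_\nu^2+v(w)-\|\widetilde B_w\|_D^2\tag{1}$$
has mean zero for every fixed $w$.

## 3 Variational Transfer Learning

Given source weights $\mathcal W_s\subset\mathcal W$ and $\lambda>0$, the method of [14] builds a prior $p$ and minimizes
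$$\mathcal L(\xi)=\mathbb E_{q_\xi}\big[\|\widetilde B_w\|_D^2\big]+\frac\lambda N KL(q_\xi\,\|\,p)\tag{2}$$
over a family of distributions $q_\xi$. In both of its versions, the prior has the form
$$p=\frac1m\sum_{j=1}^m\mathcal N(\mu_j,\Sigma_p).$$

- In the *Gaussian version*, $m=1$, the center $\mu_1=\mu_p$ is the mean of the source weights, and $\Sigma_p\succ0$ is their regularized covariance. The posterior ranges over all nondegenerate Gaussians.
- In the *mixture version*, the centers $\mu_j$ are the source weights and $\Sigma_p=\sigma_p^2I$. The posterior ranges over equally weighted mixtures of $C$ nondegenerate Gaussians.

Both families contain every nondegenerate Gaussian, because the components of a mixture may coincide. We write $\sigma_{min}$ and $\sigma_{max}$ for the extreme eigenvalues of $\Sigma_p$, and $\|x\|_A=\sqrt{x^TAx}$.

## 4 Theoretical Analysis

Let $w^*\in\mathcal W$ minimize $\|\widetilde B_w\|_\nu^2$, and let $\upsilon(w^*)=\mathbb E_{\mathcal N(w^*,I/N)}[v(w)]$. The distance from $w^*$ to the source tasks is $\varphi(\mathcal W_s)=\|w^*-\mu_p\|^\alpha_{\Sigma_p^{-1}}$ in the Gaussian version. In the mixture version it is
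$$\varphi(\mathcal W_s)=\frac1{\sigma_p^2}\sum_{w\in\mathcal W_s}\frac{e^{-\beta\|w^*-w\|^\alpha}}{\sum_{w'\in\mathcal W_s}e^{-\beta\|w^*-w'\|^\alpha}}\,\|w^*-w\|^\alpha,\qquad\beta=\frac1{2\sigma_p^2}.$$
The statement in [14] is printed with $\alpha=1$, while the Gaussian KL formula behind it gives $\alpha=2$. We prove both.

**Theorem 1** ([14, Theorem 2]). *Let $\widehat\xi$ minimize (2), in either version, and let $\alpha\in\{1,2\}$. There are constants $c_1,c_2,c_3$ such that, for every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbb E_{q_{\widehat\xi}}\big[\|\widetilde B_w\|_\nu^2\big]\le2\|\widetilde B_{w^*}\|_\nu^2+\upsilon(w^*)+c_1\sqrt{\frac{\log\frac2\delta}N}+\frac{c_2+\lambda d\log N+\lambda\varphi(\mathcal W_s)}N+\frac{c_3}{N^2}.\tag{3}$$
*For $\alpha=2$ one can take*
$$c_1=4\sqrt2\,V^2+13\,VLw_{max}\sqrt{|\mathcal A|},\qquad c_2=2dL^2+\lambda d\log\sigma_{max}+2\lambda\log m,\qquad c_3=\frac{\lambda d}{\sigma_{min}}.$$
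*For $\alpha=1$, add $4\lambda w_{max}^2/\sigma_{min}$ to $c_2$.*

Appendix A contains the proof. It starts from the fact that the minimizer of (2) does at least as well as $q^*=\mathcal N(w^*,I/N)$. Besides $\upsilon(w^*)$, this leaves three quantities to bound: the sampling error, the Bellman error of $q^*$, and the divergence of $q^*$ from the prior. The divergence of the learned posterior from the prior is simply discarded, so no change of measure is needed.

As in [14], $c_1$ has no explicit dependence on $d$. Its first summand is the value given there. Its second summand accounts for the dependence of the posterior on the data, and Proposition 3 shows that it cannot be dropped. None of our constants involves $\kappa$, and the proof applies unchanged with $\max$ in place of mellowmax.

## 5 Related Works

Theorem 1 and the choice of $q^*$ are due to [14]. Canonaco et al. [4] extend the bound to mixture priors with unequal weights; we know of no other later treatment. Comparison with a narrow Gaussian also appears in the PAC-Bayesian analysis of variational approximations by Alquier et al. [1]. Their Hoeffding-type oracle inequality does not directly give (3): at the inverse temperature $N/\lambda$ of (2), it has a remainder of order $V^4/\lambda$, which does not decrease with $N$.

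Our tools are classical. Symmetrization combined with McDiarmid's inequality is the standard route to uniform deviation bounds [3]. The replacement step in Lemma 1 is Maurer's proof of vector contraction [9], specialized to our loss; that proof extends an argument of Meir and Zhang [11]. Uniform bounds for Bellman residual minimization appear in [8] and in [5], the latter using Rademacher complexities and vector contraction. Outside RL, variational inference is analyzed as regularized loss minimization in [13], and Rademacher bounds for a variational method are given in [15]. Our contribution is to show that this approach gives the whole of (3), for every $\lambda>0$, by a short argument.

Finally, the example in Proposition 3 adapts an idea from lower bounds for empirical risk minimization [12, 6]: provide a direction in weight space that overfits each possible sample.

## 6 Conclusion

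We derived the finite-sample bound for variational transfer from a single comparison and a Lipschitz estimate, treating both priors at once. The argument is shorter than the original and supplies the uniformity in the weights that was missing from it. We have not determined whether the factor $\sqrt{|\mathcal A|}$ in $c_1$ is optimal.

## References

[1] Pierre Alquier, James Ridgway, and Nicolas Chopin. On the properties of variational approximations of Gibbs posteriors. *Journal of Machine Learning Research*, 17:1–41, 2016.

[2] Kavosh Asadi and Michael L. Littman. An alternative softmax operator for reinforcement learning. In *International Conference on Machine Learning*, 2017.

[3] Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[4] Giuseppe Canonaco, Andrea Soprani, Manuel Roveri, and Marcello Restelli. Time-variant variational transfer for value functions. *arXiv:2005.12864*, 2020.

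[5] Yaqi Duan, Chi Jin, and Zhiyuan Li. Risk bounds and Rademacher complexity in batch reinforcement learning. *arXiv:2103.13883*, 2021.

[6] Vitaly Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *arXiv:1608.04414*, 2016.

[7] John R. Hershey and Peder A. Olsen. Approximating the Kullback Leibler divergence between Gaussian mixture models. In *ICASSP*, 2007.

[8] Odalric-Ambrym Maillard, Rémi Munos, Alessandro Lazaric, and Mohammad Ghavamzadeh. Finite-sample analysis of Bellman residual minimization. In *Asian Conference on Machine Learning*, 2010.

[9] Andreas Maurer. A vector-contraction inequality for Rademacher complexities. *arXiv:1605.00251*, 2016.

[10] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[11] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

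[12] Shai Shalev-Shwartz, Ohad Shamir, Nathan Srebro, and Karthik Sridharan. Stochastic convex optimization. In *Conference on Learning Theory*, 2009.

[13] Rishit Sheth and Roni Khardon. Excess risk bounds for the Bayes risk using variational inference in latent Gaussian models. In *Advances in Neural Information Processing Systems 30*, 2017.

[14] Andrea Tirinzoni, Rafael Rodriguez Sanchez, and Marcello Restelli. Transfer of value functions via variational methods. In *Advances in Neural Information Processing Systems 31*, pages 6179–6189, 2018.

[15] Yadi Wei and Roni Khardon. Variational inference on the final-layer output of neural networks. *arXiv:2302.02420*, 2023.

## A Proofs

We use McDiarmid's inequality [10] in the following form. If $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $c/N$, then $Z\le\mathbb EZ+c\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.

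### A.1 The Sampling Error

Mellowmax is monotone and commutes with adding a constant, so $\operatorname{mm}_a y_a-\operatorname{mm}_a y'_a\le\max_a(y_a-y_a')$. Hence, for weights $w,u$ at which the model is linear (in particular, on $\mathcal W$),
$$|\widetilde b_i(w)-\widetilde b_i(u)|\le\max_a|x_{ia}^T(w-u)|\le L\|w-u\|,\qquad x_{ia}=\gamma\phi(s_i',a)-\phi(s_i,a_i).\tag{4}$$

**Lemma 1.** *Let $\mathcal U$ be a compact set of weights on which $Q_w=w^T\phi$, $\|w\|\le\rho$ and $|\widetilde b(w)|\le M$. Then*
$$\mathbb E\sup_{w\in\mathcal U}G(w)\le2ML\rho\sqrt{2\pi|\mathcal A|/N}.$$

*Proof.* All suprema are over $\mathcal U$. Let $\ell_i=\widetilde b_i^{\,2}$, let $\ell_i'$ be the same loss on an independent copy of $D$, and let $\epsilon_i$ be independent uniform signs. We have $NG(w)=\mathbb E[\sum_i(\ell_i'(w)-\ell_i(w))\mid D]$. Apply Jensen's inequality, and exchange the two $i$-th samples whenever $\epsilon_i=-1$, to get
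$$N\,\mathbb E\sup_wG(w)\le\mathbb E\sup_w\sum_i\epsilon_i\big(\ell_i'(w)-\ell_i(w)\big)\le2\,\mathbb E\sup_w\sum_i\epsilon_i\ell_i(w).\tag{5}$$

Now fix $D$. Following [9], we replace each summand by a linear function. Let $X_i=M\sqrt{2\pi}\sum_ag_{ia}x_{ia}$, where the $g_{ia}$ are independent standard normals. By (4) and $\mathbb E|g_{ia}|=\sqrt{2/\pi}$,
$$\ell_i(w)-\ell_i(u)\le2M\Big(\sum_a\big(x_{ia}^T(w-u)\big)^2\Big)^{1/2}=\mathbb E|X_i^T(w-u)|.$$
So, for any bounded function $F$,
$$\begin{aligned}2\,\mathbb E\sup_w\big[F(w)+\epsilon_i\ell_i(w)\big]&=\sup_{w,u}\big[F(w)+F(u)+\ell_i(w)-\ell_i(u)\big]\\&\le\mathbb E\sup_{w,u}\big[F(w)+F(u)+|X_i^T(w-u)|\big]\\&=2\,\mathbb E\sup_w\big[F(w)+X_i^Tw\big].\end{aligned}$$
In the last step, the absolute value can be dropped by exchanging $w$ and $u$, and $-X_i$ has the same law as $X_i$. Apply this for $i=1,\dots,N$ in turn, conditioning on the other summands and taking their sum as $F$. Since the $X_i$ are independent and centered,
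$$\mathbb E\sup_w\sum_i\epsilon_i\ell_i(w)\le\mathbb E\sup_w\sum_iX_i^Tw\le\rho\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}\le ML\rho\sqrt{2\pi N|\mathcal A|}.$$
Substituting into (5) proves the lemma. □

### A.2 Proof of Theorem 1

Choose $\xi^*$ with $q_{\xi^*}=q^*=\mathcal N(w^*,I/N)$, and put $Z=\sup_{\mathcal W}G-\mathbb E_{q^*}[G]$. Note that $G(w)=G(\Pi w)\le\sup_{\mathcal W}G$ for all $w\in\mathbb R^d$. By (1), the nonnegativity of $v$ and $KL$, and the optimality of $\widehat\xi$,
$$\begin{aligned}\mathbb E_{q_{\widehat\xi}}\big[\|\widetilde B_w\|_\nu^2\big]&\le\mathcal L(\widehat\xi)+\sup_{\mathcal W}G\ \le\ \mathcal L(\xi^*)+\sup_{\mathcal W}G\\&=Z+\mathbb E_{q^*}\big[\|\widetilde B_w\|_\nu^2\big]+\upsilon(w^*)+\frac\lambda NKL(q^*\|p).\end{aligned}\tag{6}$$

**Bounding the sampling error.** Each squared TD error lies in $[0,4V^2]$, so changing one transition changes $Z$ by at most $8V^2/N$. Since $q^*$ does not depend on $D$, we have $\mathbb EZ=\mathbb E\sup_{\mathcal W}G$. By Lemma 1 and McDiarmid's inequality, with probability at least $1-\delta$,
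$$Z\le4VLw_{max}\sqrt{\frac{2\pi|\mathcal A|}N}+8V^2\sqrt{\frac{\log\frac1\delta}{2N}}\le c_1\sqrt{\frac{\log\frac2\delta}N},\tag{7}$$
where we used $4\sqrt{2\pi}\le13\sqrt{\log2}$.

**Bounding the Bellman error of $q^*$.** Averaging (4) over the next state gives $|\widetilde B_w-\widetilde B_{w^*}|\le L\|\Pi w-w^*\|\le L\|w-w^*\|$. Since $\mathbb E_{q^*}\|w-w^*\|^2=d/N$,
$$\mathbb E_{q^*}\big[\|\widetilde B_w\|_\nu^2\big]\le2\|\widetilde B_{w^*}\|_\nu^2+\frac{2dL^2}N.\tag{8}$$

**Bounding the divergence from the prior.** Let $j$ attain $\Delta=\min_j\|w^*-\mu_j\|^2_{\Sigma_p^{-1}}$. The densities satisfy $p\ge\frac1m\mathcal N(\mu_j,\Sigma_p)$, so the formula for the KL divergence between Gaussians gives
$$\begin{aligned}KL(q^*\|p)\le2KL(q^*\|p)&\le2\log m+\log\det(N\Sigma_p)+\frac{\operatorname{Tr}\Sigma_p^{-1}}N+\Delta-d\\&\le2\log m+d\log N+d\log\sigma_{max}+\frac d{N\sigma_{min}}+\Delta.\end{aligned}\tag{9}$$
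If $\alpha=2$, then $\Delta\le\varphi(\mathcal W_s)$, because a minimum is at most any weighted average. If $\alpha=1$, use $\Delta\le4w_{max}^2/\sigma_{min}$ and $\varphi(\mathcal W_s)\ge0$. Substituting (7), (8) and (9) into (6) gives (3). □

## B Additional Details on the Statement

### B.1 Bounded Weights

The projection is not essential. One can keep the model linear everywhere and bound the variational parameters instead.

**Proposition 1.** *Let $Q_w=w^T\phi$ on all of $\mathbb R^d$, and let $w^*$ minimize the Bellman error over $\mathcal W$. Restrict each Gaussian component of the posterior to $\|\mu\|\le w_{max}$ and $\Sigma\preceq\bar\sigma I$, for a fixed $\bar\sigma\ge1$. Then Theorem 1 holds with the same $c_2,c_3$ and another constant $c_1$, independent of $N$ and $\delta$.*

*Proof.* The family still contains $q^*$, so (6), (8) and (9) hold with $Z=\sup_\xi\mathbb E_{q_\xi}[G]-\mathbb E_{q^*}[G]$. By (4), $|\widetilde b(w)|\le R_{max}+L\|w\|$. Hence one constant $K$ bounds both $\mathbb E_{q_\xi}[\widetilde b(w)^2]$ and $\mathbb E_{q_\xi}\|w\|^4$, for all $\xi$ and all transitions. In particular, changing one transition changes $Z$ by at most $2K/N$.

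Let $S_k=\sup_{\|w\|\le k}G(w)-G(0)\ge0$. Lemma 1 gives $\mathbb ES_k=O(k^2/\sqrt N)$ for $k\ge1$. For every $w$,
$$G(w)\le G(0)+S_1+\sum_{k\ge1}\mathbf 1\{\|w\|>k\}\,S_{k+1}.$$
Markov's inequality therefore yields $\mathbb EZ\le\mathbb ES_1+K\sum_{k\ge1}k^{-4}\,\mathbb ES_{k+1}=O(1/\sqrt N)$. McDiarmid's inequality now gives $Z\le c_1\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$, for a suitable $c_1$. □

Some restriction is needed, however.

**Proposition 2.** *If $Q_w=w^T\phi$ on all of $\mathbb R^d$ and the Gaussian family is unrestricted, there is a task for which (3) fails for every choice of constants independent of $N$ and $\delta$.*

*Proof.* Take one action, $\gamma=0$, reward $1$, $s$ uniform on $[0,1]$, $\phi(s)=s$, $\lambda=1$ and $p=\mathcal N(0,1)$. Then $v=0$ and $\|\widetilde B_w\|_\nu^2=1-w+w^2/3$. The minimizer of (2) is a Gaussian with mean
$$\widehat\mu=\frac{\sum_is_i}{\frac12+\sum_is_i^2}.$$
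With probability $(2\sqrt N)^{-N}$, all the $s_i$ lie in $[\frac1{2\sqrt N},\frac1{\sqrt N}]$. On this event $\widehat\mu\ge\sqrt N/3$, so the left side of (3) is $\Omega(N)$. If $\delta$ is half the probability of the event, the right side is $O(\sqrt{\log N})$. □

### B.2 The Values of the Constants

For the Gaussian version, the appendix of [14] lists
$$c_1=4\sqrt2\,V^2,\qquad c_2=L^2w_{max}^2+\lambda d\log\sigma_{max},\qquad c_3=\tfrac12\gamma^2\kappa^2\phi_{max}^4+\frac{\lambda d}{\sigma_{min}}.$$
These values are not valid in the setting of Section 2.

**Proposition 3.** *Let $c_2,c_3$ be as above or as in Theorem 1. Then no $c_1$ depending only on $R_{max}$, $\gamma$ and $w_{max}\phi_{max}$ makes (3) valid for all tasks.*

*Proof.* Fix $N\ge8$ and $\varepsilon=1/N$. The states are $y_t$ and $z_t$ for $t\in\{1,\dots,2N\}$. Every action leads from $y_t$ or $z_t$ to $z_t$, with reward $-1$, and $\gamma=1/2$. The actions are the $N$-element subsets $J$ of $\{1,\dots,2N\}$, together with one further action $0$. The distribution $\nu$ is uniform on the pairs $(y_t,a)$.

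Let $d=|\mathcal A|$, $\kappa=N\log d$, $\phi_{max}=1/(\kappa d)$ and $w_{max}=2/\phi_{max}$. With $(e_a)$ the standard basis of $\mathbb R^d$, define
$$\phi(y_t,a)=0,\qquad\phi(z_t,J)=\phi_{max}\mathbf 1\{t\in J\}\,e_J,\qquad\phi(z_t,0)=\phi_{max}(1-\varepsilon)\,e_0.$$
Then $V=2$, the set $\mathcal W$ is the whole ball of radius $w_{max}$, and $v=0$. Fix any Gaussian prior. Write $u=\Pi w/w_{max}$ and
$$h_t=\max\Big\{(1-\varepsilon)u_0,\ \max_Ju_J\mathbf 1\{t\in J\}\Big\}\le1.$$
Mellowmax lies below the maximum by at most $(\log d)/\kappa=\varepsilon$. The TD error at $y_t$ therefore satisfies
$$1-h_t\le|\widetilde b(w)|\le1-h_t+\varepsilon/2.\tag{10}$$

**The right side is small.** Taking $u=e_0$ in (10) gives $\|\widetilde B_{w^*}\|_\nu\le3\varepsilon/2$. As $\lambda\to0$, both choices of $c_2$ and $c_3$ have limits at most $9$. So, for $\delta=1/2$ and sufficiently small $\lambda$, the right side of (3) is $O(1/\sqrt N)$.

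**The left side is large.** For any dataset, choose $J$ containing all the sampled indices. At $u=e_J$, (10) gives $\|\widetilde B_w\|_D^2\le\varepsilon^2/4$. Comparing with a sufficiently narrow Gaussian centered at $w_{max}e_J$ shows that $\mathcal L(\widehat\xi)\le\varepsilon^2/2$ for all small $\lambda$. There are finitely many datasets, so one threshold for $\lambda$ serves them all. By Markov's inequality, $q_{\widehat\xi}$ gives probability at least $1/2$ to weights with $\|\widetilde B_w\|_D^2<\varepsilon^2$.

For each such weight, some $h_t$ exceeds $1-\varepsilon$, so $u_{J'}>1-\varepsilon$ for some subset $J'$. Since $\|u\|\le1$, all other coordinates have absolute value at most $\sqrt{2\varepsilon}\le1/2$. Thus $h_t\le1/2$ for the $N$ indices outside $J'$, and (10) gives $\|\widetilde B_w\|_\nu^2\ge1/8$. The left side of (3) is therefore at least $1/16$ for every dataset, which contradicts (3) for large $N$. □
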